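# Detecting a Prescribed Koopman Eigenvalue with Polynomial Dictionaries Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given sufficiently rich exact data, Symmetric Subspace Decomposition (SSD) finds every Koopman eigenfunction in the span of a dictionary. This paper shows that the guarantee cannot be extended to all polynomial observables by any terminating rule for enlarging the dictionary. We prove that there is a dimension $n$ such that, for every rational $\lambda\notin\{0,1,-1\}$, it is undecidable whether an invertible quadratic map of $\mathbb R^n$ with rational coefficients has a polynomial eigenfunction with eigenvalue $\lambda$. Consequently, the degree of the monomial dictionary at which SSD first reports $\lambda$ has no computable bound, even if the map is known exactly. For affine maps the question is decidable. We also construct a single invertible polynomial map $T$ for which it is undecidable, given a polynomial $b$, whether $f\circ T-f=b$ has a polynomial solution. The proofs use a counterexample to Hilbert's fourteenth problem to encode linear partial differential equations in Koopman eigenspaces.

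## I. Introduction

The Koopman operator describes a nonlinear system through the linear evolution of its observables. Computations with it usually take place in the span of a finite dictionary, which raises two questions: what can be extracted from a given dictionary, and how large the dictionary must be. Haseli and Cortés [1] answer the first question for exact eigenfunctions with the SSD algorithm, and list the expansion of the dictionary as future work. For polynomial systems there is an obvious expansion rule, namely to use all monomials up to some degree and raise the degree. This rule eventually captures each polynomial eigenfunction. However, a user who has not yet seen a given eigenvalue needs to know when to stop. This paper shows that no algorithm can tell.

*Literature Review:* Extended Dynamic Mode Decomposition [2] projects the Koopman operator onto the span of a dictionary. SSD [1], its tunable version [3], and recent pruning and filtering methods [4], [5] improve the projection by passing to subspaces. Their guarantees are relative to the initial dictionary. The impossibility results in [6] concern spectra on $L^2$ spaces computed from point samples, and rest on systems that finitely many samples cannot distinguish. They do not address a polynomial map given by its coefficients.

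In program verification, polynomials satisfying $f\circ T=\lambda f$ are found with templates of prescribed degree [7], [8]. The known negative results there concern a different object, the ideal of polynomials that vanish on the reachable states. This ideal is not computable for programs that choose nondeterministically among several polynomial updates [9]. For a single update, computing it is at least as hard as the Skolem problem [10], whose decidability is a long-standing question.

The existence of polynomial solutions is known to be undecidable for linear partial differential and difference equations [11], by an argument that also appears in [12]. That argument needs several independent derivations or shifts, whereas the equation $f\circ T=\lambda f$ contains one substitution and has constant coefficients. To bridge this gap we use the derivation of Daigle and Freudenburg [13], which descends from the counterexample of Roberts to Hilbert's fourteenth problem [14]; see also [15]. To our knowledge, neither undecidability nor a noncomputable degree requirement was previously known for polynomial Koopman eigenfunctions.

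*Statement of Contributions:* First, given a linear differential operator $L$ with rational polynomial coefficients and a rational $\lambda\notin\{0,\pm1\}$, we construct an invertible polynomial system whose polynomial $\lambda$-eigenspace is a direct sum of copies of the polynomial kernel of $L$. Second, we deduce that the existence of a polynomial eigenfunction with eigenvalue $\lambda$ is undecidable, already for invertible quadratic maps in a fixed dimension. Hence no computable degree suffices for SSD on this class. The degree of the maps is optimal, since the affine case is decidable. Finally, we show that for one fixed system it is undecidable whether a given polynomial is the one-step increment of a polynomial observable.

## II. Preliminaries

We write $\mathbb N_0$ for the nonnegative integers and use the standard multi-index notation $v^\alpha$, $\partial^\alpha$, $|\alpha|$, $\alpha!$. Observables are polynomials with complex coefficients. Kernels and ranges of differential operators are always taken in the space of polynomials.

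### A. Koopman Operator and SSD

Consider the system $x^+=T(x)$ on $\mathbb R^n$, where $T$ is a polynomial map with rational coefficients. We call $T$ an *automorphism* if it has a polynomial inverse. The Koopman operator $\mathcal Kf=f\circ T$ is then an automorphism of the algebra $\mathbb C[x]$. Conversely, every algebra automorphism defined over $\mathbb Q$ arises in this way. We define
$$
\operatorname{spec}(T)=\{\lambda\in\mathbb C:\ \mathcal K\phi=\lambda\phi\text{ for some nonzero }\phi\in\mathbb C[x]\}.
$$
This set is closed under multiplication, since products of eigenfunctions are eigenfunctions.

SSD takes a dictionary and snapshots $y_i=T(x_i)$, and produces a reduced dictionary and a matrix $K^{\rm SSD}$. Suppose that the dictionary contains the constant function and that both dictionary snapshot matrices have full column rank. By [1, Section V], a number $\lambda\neq0$ is an eigenvalue of $K^{\rm SSD}$ if and only if some nonzero $f$ in the span of the dictionary satisfies $f(y_i)=\lambda f(x_i)$ for all $i$.

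Let $D_\delta$ be the dictionary of monomials of degree at most $\delta$. We call the data *rich* if no nonzero polynomial of degree at most $\delta\deg T$ vanishes at all the $x_i$. A sufficiently fine grid in any box has this property. For an automorphism and rich data, the rank condition holds. Moreover, SSD on $D_\delta$ then reports $\lambda$ if and only if $\lambda$ has an eigenfunction of degree at most $\delta$.

### B. Derivations

A derivation $E$ of an algebra is *locally nilpotent* if each element is annihilated by some power of $E$. In that case $\exp(E)=\sum_jE^j/j!$ is an algebra automorphism. A derivation of a polynomial ring is *triangular* if, for some ordering of the variables, it maps each variable to a polynomial in the preceding ones. Such a derivation is locally nilpotent, and its exponential adds to each variable a polynomial in the preceding ones.

### C. Diophantine Sets

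**Theorem II.1** *(Davis–Putnam–Robinson–Matiyasevich [16]):* There is a polynomial $Q$ with integer coefficients such that the set
$$
\mathcal H=\{a\in\mathbb N_0:\ Q(a,\kappa)=0\text{ for some }\kappa\in\mathbb N_0^{k_0}\}
$$
is undecidable.

Following [11], [12], we pass from Diophantine to differential equations through the operators $\theta_i=v_i\,\partial/\partial v_i$. Every polynomial $G$ satisfies
$$
G(\theta)\,v^\kappa=G(\kappa)\,v^\kappa. \tag{1}
$$
Thus $\ker G(\theta)$ is spanned by the monomials $v^\kappa$ with $G(\kappa)=0$.

## III. Problem Statement

Fix a rational number $\lambda\notin\{0,\pm1\}$. Given the coefficients of $T$, we ask whether an algorithm that always terminates can

(a) decide if $\lambda\in\operatorname{spec}(T)$;

(b) return a finite polynomial dictionary whose span contains an eigenfunction with eigenvalue $\lambda$ whenever $\lambda\in\operatorname{spec}(T)$.

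For each degree $\delta$, rational linear algebra decides whether there is such an eigenfunction of degree at most $\delta$. Hence a solution to (b) gives a solution to (a). An algorithm that knows $T$ can generate exact snapshots at any rational points, so a negative answer also covers methods driven by such data.

## IV. Differential Equations as Koopman Eigenspaces

Throughout this section we fix $\lambda$ as above and an operator
$$
L=\sum_{\alpha\in\mathcal J}\ell_\alpha(v)\,\partial^\alpha,\qquad \mathcal J=\{\alpha\in\mathbb N_0^k:|\alpha|\le d\},
$$
where $k,d\ge1$, $v=(v_1,\dots,v_k)$, and $\ell_\alpha\in\mathbb Q[v]$.

There is an obstacle to representing $\ker L$ as an eigenspace. An eigenspace is closed under multiplication by conserved quantities, while $\ker L$ is generally not closed under multiplication by the $v_i$. We therefore need a space of eigenfunctions that behaves like $\mathbb C[v]$, although no conserved quantity behaves like $v_i$.

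### A. A Five-Dimensional Building Block

In this subsection $v$ is a single variable. On $\mathbb C[c,s,t,u,v]$, consider the derivation from [13],
$$
\Delta=c^3\partial_s+s\,\partial_t+t\,\partial_u+c^2\partial_v .
$$
Assign to $c,s,t,u,v$ the weights $1,1,-1,-3,0$. Then $\Delta$ raises weights by $2$, so its kernel is the direct sum of its parts $\mathcal R_j$ of weight $j$. Define the weight-zero elements
$$
\rho=v-\frac sc,\qquad P_2=\frac{s^2-2c^3t}{c^2},\qquad P_3=\frac{s^3-3c^3st+3c^6u}{c^3},\qquad \pi=c^3u,
$$
$$
h=P_3^2-P_2^3=9c^6u^2-18c^3stu+8c^3t^3+6s^3u-3s^2t^2 .
$$

The elements $\beta_j$ in the next result are the known reason why $\ker\Delta$ is not finitely generated [13], [15]. We give a proof because we need a complete description of $\mathcal R_0$ and $\mathcal R_1$.

**Lemma IV.1** *(Invariants of Weights Zero and One):*

(a) $\mathcal R_0=\mathbb C[h]$, and $h|_{s=t=0}=9\pi^2$.

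(b) $\mathcal R_1$ has a basis $\beta_0,\beta_1,\dots$ over $\mathbb C[h]$ such that $c^{-1}\beta_j|_{s=t=0}$ is a monic polynomial of degree $j$ in $v$ with coefficients in $\mathbb C[\pi]$.

*Proof:* Direct calculation shows that $\Delta$ annihilates $c,\rho,P_2,P_3$. After inverting $c$, we may use $c,s,P_2,P_3,\rho$ as coordinates, and then $\Delta=c^3\partial_s$. Let $\mathcal C=\mathbb C[P_2,P_3]$. The *pole order* of $U\in\mathcal C[\rho]$ is the least $i\ge0$ such that $c^iU$ is a polynomial in $c,s,t,u,v$. For $i\ge0$ we obtain
$$
\mathcal R_i=c^i\mathcal V_i,\qquad \mathcal V_i=\{U\in\mathcal C[\rho]:\ U\text{ has pole order at most }i\}.
$$

Each $i\in\{0,2,3,4,\dots\}$ can be written uniquely as $2a+3b$ with $a\in\mathbb N_0$ and $b\in\{0,1\}$. Put $P_i=P_2^aP_3^b$. Since $P_3^2=P_2^3+h$, the $P_i$ span $\mathcal C$ over $\mathbb C[h]$. Moreover,
$$
(c^iP_i)|_{c=0}=s^i,\qquad \bar h:=h|_{c=0}=3s^2(2su-t^2). \tag{2}
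$$
Hence the pole order of $\sum_iA_i(h)P_i$ is the largest $i$ with $A_i\neq0$. In particular, no element of $\mathcal C$ has pole order $1$, and $\mathcal C\cap\mathcal V_1=\mathbb C[h]$.

The derivative $\partial_v$ preserves each $\mathcal V_i$ and acts on $\mathcal C[\rho]$ as $d/d\rho$. By repeated differentiation, the leading coefficient in $\rho$ of any element of $\mathcal V_1$ lies in $\mathbb C[h]$.

(a) Suppose that $\mathcal V_0$ contains an element of positive degree in $\rho$. By differentiation it contains one of the form $A(h)\rho+U$, with $A\neq0$ and $U\in\mathcal C$. The first term has pole order exactly $1$. Then so does $U$, which is impossible. Thus $\mathcal V_0=\mathbb C[h]$. The value of $h$ at $s=t=0$ follows from its formula.

(b) We construct monic elements $U_j\in\mathcal V_1$ of degree $j$ in $\rho$, starting from $U_0=1$. Given $U_{j-1}$, choose $U_j\in\mathcal C[\rho]$ with $\partial_vU_j=jU_{j-1}$ and with the least possible pole order $i$.

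Suppose that $i\ge2$. The nonzero polynomial $W=(c^iU_j)|_{c=0}$ does not depend on $v$, because $\partial_v(c^iU_j)=jc^iU_{j-1}$ is divisible by $c$. It has weight $i$ and is annihilated by $s\partial_t+t\partial_u$, the reduction of $\Delta$ modulo $c$. After inverting $s$, this derivation equals $s\partial_t$ in the coordinates $s,t,\bar h$. Since $\bar h$ has weight zero, $W=s^iA(\bar h)$ for some polynomial $A$. By (2), $U_j-A(h)P_i$ has smaller pole order and the same derivative, a contradiction. Hence $U_j\in\mathcal V_1$.

Leading coefficients in $\mathcal V_1$ lie in $\mathbb C[h]$, so the $U_j$ form a basis of $\mathcal V_1$ over $\mathbb C[h]$. Take $\beta_j=cU_j$. Setting $s=t=0$ sends $(\rho,P_2,P_3)$ to $(v,0,3\pi)$, which gives the last claim. ∎

### B. Construction of the System

Take $2k$ copies $(c_i,s_i,t_i,u_i,v_i)$ of the building block, with corresponding $\Delta_i,h_i,\pi_i$. We again write $v=(v_1,\dots,v_k)$, and set
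$$
m=c_1\cdots c_k,\qquad m'=c_{k+1}\cdots c_{2k},\qquad \pi_I=\prod_{i\in I}\pi_i\quad\text{for } I\subseteq\{1,\dots,2k\}.
$$
Introduce further variables $w$, $p=(p_1,\dots,p_k)$, $r_0$, $r_1$, and $y_{\alpha,I}$, where $\alpha\in\mathcal J\cup\{*\}$ and $I\subseteq\{1,\dots,2k\}$. Let $\mathcal A$ be the complex polynomial ring in all these variables, with $w^{-1}$ adjoined. Put $q=w^{d+1}$ and
$$
\gamma_*=m\,r_0,\qquad \gamma_\alpha=m'\Big(r_1\ell_\alpha(v)-r_0\frac{p^\alpha}{\alpha!}\Big)\quad\text{for }\alpha\in\mathcal J .
$$

*State coordinates.* Let $\mathcal B\subset\mathcal A$ be the algebra generated by
$$
\begin{gathered}
w,\quad c_i,\quad \tilde p_j=\frac{p_j}{w},\quad r_0,\quad r_1,\quad \tilde s_i=\frac{s_i}{q},\quad \tilde t_i=\frac{t_i}{q},\quad u_i,\quad v_j,\\
\tilde v_j=\frac{v_{k+j}-v_j-p_j}{q},\qquad \tilde y_{\alpha,I}=\frac{y_{\alpha,I}-\pi_I\gamma_\alpha}{q},
\end{gathered} \tag{3}
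$$
where $i\le2k$ and $j\le k$. This type of change of variables is known as an affine modification [17]. Every original variable is a polynomial in the elements (3), and the two lists have the same length. Therefore $\mathcal B$ is a polynomial ring with coordinates (3), and $\mathcal A=\mathcal B[w^{-1}]$. Modulo $q\mathcal B$,
$$
s_i\equiv t_i\equiv0,\qquad v_{k+j}\equiv v_j+w\tilde p_j,\qquad y_{\alpha,I}\equiv\pi_I\gamma_\alpha. \tag{4}
$$

*Scaling.* Grade $\mathcal A$ by the free abelian group with basis $e_1,\dots,e_{2k},e_w,e_y$. A variable in block $i$ has degree equal to its weight times $e_i$. The other degrees are
$$
\deg w=e_w,\qquad \deg p_j=0,\qquad \deg r_0=\deg r_1=e_y,
$$
$$
\deg y_{*,I}=e_y+\deg m,\qquad \deg y_{\alpha,I}=e_y+\deg m'\quad\text{for }\alpha\in\mathcal J.
$$
All coordinates (3) are homogeneous. Let
$$
\omega=e_1+\dots+e_{2k}+e_y-(d+1)e_w .
$$
The elements $e_1,\dots,e_{2k},e_w,\omega$ also form a basis of the group. Define a homomorphism $\chi$ into $\mathbb Q\setminus\{0\}$ by sending $\omega$ to $\lambda$, and the other elements of this basis to distinct primes that divide neither the numerator nor the denominator of $\lambda$. Since $|\lambda|\neq1$, the map $\chi$ is injective.

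Let $\Lambda$ be the automorphism of $\mathcal A$ that multiplies each homogeneous $f$ by $\chi(\deg f)$. It acts diagonally on the coordinates (3).

*Shears.* Let $M=3k+3$. Denote by $E_1,\dots,E_{M-1}$ the derivations
$$
q\Delta_i\ \ (i\le2k),\qquad q\,\partial_{p_j}\ \ (j\le k),\qquad q\,\partial_{r_0},\qquad q\,\partial_{r_1},
$$
where partial derivatives refer to the original variables of $\mathcal A$. These derivations commute, annihilate $w$, and are homogeneous and locally nilpotent. The factor $q$ cancels the denominators in (3). As a result, each $E_l$ preserves $\mathcal B$ and is triangular for the order displayed in (3).

*Driver.* Adjoin two coordinates $z=(z_0,z_1)$, which $\Lambda$ fixes and the $E_l$ annihilate. Let $\sigma$ fix $\mathcal A$ and act on $z$ by the Hénon map
$$
\sigma z_0=z_1,\qquad \sigma z_1=z_1^M-z_0. \tag{5}
$$

We now define the following automorphism of $\mathcal A[z]$:
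$$
\mathcal K=\Lambda\circ\exp\Big(\sum_{l=1}^{M-1}z_0^{\,l}E_l\Big)\circ\sigma. \tag{6}
$$
Each factor restricts to an automorphism of the polynomial ring $\mathcal B[z]$ that is defined over $\mathbb Q$. Hence $\mathcal K$ restricts to the Koopman operator of an automorphism $T_{L,\lambda}$, computable from $L$ and $\lambda$, of the real space of dimension
$$
11k+5+4^k\Big(1+\binom{k+d}{d}\Big). \tag{7}
$$
The polynomial observables of this system are the elements of $\mathcal B[z]$.

### C. Identification of the Eigenspace

We first find the eigenfunctions in the larger ring $\mathcal A[z]$, and then determine which of them are polynomial observables.

**Lemma IV.2** *(Eigenfunctions Are Invariant under Every Shear):* An element $\phi\in\mathcal A[z]$ satisfies $\mathcal K\phi=\lambda\phi$ if and only if it lies in $\mathcal A$, is homogeneous of degree $\omega$, and is annihilated by all the $E_l$.

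*Proof:* Sufficiency follows from (6). For necessity, note that all eigenvalues of $\mathcal K$ are nonzero, and that the monomials of $\mathcal A$ form a basis of eigenvectors of $\Lambda$.

First, let $\psi$ be an eigenfunction, with any eigenvalue, that is annihilated by all the $E_l$. Then $\mathcal K\psi=\Lambda\sigma\psi$. Expand $\psi$ in the monomials of $\mathcal A$. Each nonzero coefficient is an eigenfunction of $\sigma$ in $\mathbb C[z]$, and is constant by Lemma A.1. Thus $\psi\in\mathcal A$.

Next, we show that every eigenfunction is annihilated by all the $E_l$. Each $E_l$ is homogeneous and commutes with the last two factors of (6). Hence $\mathcal KE_l$ is a nonzero scalar multiple of $E_l\mathcal K$, and $E_l$ maps eigenfunctions to eigenfunctions or to zero.

Suppose that some eigenfunction is not annihilated by all the $E_l$. Choose a longest product of the $E_l$ that does not annihilate it, and apply all but one of the factors. This gives an eigenfunction $\psi$, with some eigenvalue $\mu$, such that the elements $b_l=E_l\psi$ are not all zero and each is annihilated by all the shears. By the first step, $b_l\in\mathcal A$. Therefore
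$$
\mu\psi=\mathcal K\psi=\Lambda\Big(\sigma\psi+\sum_lz_0^{\,l}b_l\Big).
$$
Compare the coefficients of a monomial of $\mathcal A$ that occurs in some $b_l$. This yields $G\in\mathbb C[z]$ and $\mu'\neq0$ such that $\sigma G-\mu'G$ is a nonzero linear combination of $z_0,\dots,z_0^{M-1}$, contradicting Lemma A.1.

Consequently, $\phi\in\mathcal A$ and $\Lambda\phi=\lambda\phi$. Since $\chi$ is injective, $\phi$ is homogeneous of degree $\omega$. ∎

**Theorem IV.3** *(Realization of Differential Equations):* The automorphism $T_{L,\lambda}$ has the following properties.

(a) Its polynomial $\lambda$-eigenspace is isomorphic to $\mathbb C[\pi_1,\dots,\pi_{2k}]\otimes\ker L$. In particular, $\lambda\in\operatorname{spec}(T_{L,\lambda})$ if and only if $\ker L\neq\{0\}$.

(b) The degree of each polynomial eigenfunction with eigenvalue $\lambda$ is at least the least degree of a nonzero element of $\ker L$.

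(c) From $b\in\mathbb Q[v]$ one can compute a polynomial observable $\hat b$ with rational coefficients such that $\mathcal Kf-\lambda f=\hat b$ has a polynomial solution if and only if $Lg=b$ has one.

*Proof:* The common kernel of the $E_l$ in $\mathcal A$ is $\mathbb C[w^{\pm1},y]\otimes(\ker\Delta)^{\otimes2k}$. In its part of degree $\omega$, the $e_w$ component forces the factor $q^{-1}$, and the $e_y$ component forces linearity in $y$. By Lemma IV.2, the $\lambda$-eigenspace of $\mathcal K$ in $\mathcal A[z]$ therefore consists of the elements
$$
\phi=\frac1q\sum_{\alpha\in\mathcal J\cup\{*\}}\ \sum_IF_{\alpha,I}\,y_{\alpha,I}, \tag{8}
$$
where
$$
F_{*,I}\in\mathcal R_0^{\otimes k}\otimes\mathcal R_1^{\otimes k},\qquad F_{\alpha,I}\in\mathcal R_1^{\otimes k}\otimes\mathcal R_0^{\otimes k}\quad\text{for }\alpha\in\mathcal J .
$$

Let $\Pi=\mathbb C[\pi_1,\dots,\pi_{2k}]$. Define polynomials $g$ and $f_\alpha$, in $k$ variables with coefficients in $\Pi$, by
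$$
\begin{aligned}
\sum_I\pi_IF_{*,I}\big|_{s=t=0}&=m'\,g(v_{k+1},\dots,v_{2k}),\\
\sum_I\pi_IF_{\alpha,I}\big|_{s=t=0}&=m\,f_\alpha(v_1,\dots,v_k).
\end{aligned} \tag{9}
$$
We claim that $\phi\mapsto(g,(f_\alpha)_{\alpha\in\mathcal J})$ is a linear bijection onto the set of all such tuples. By Lemma IV.1, each $F_{\alpha,I}$ is a unique combination of products of the $\beta_j$, with coefficients in $\mathbb C[h_1,\dots,h_{2k}]$. At $s=t=0$ these products, divided by $m$ or $m'$, form a basis over $\Pi$ of the polynomials in the $k$ relevant variables, because their factors are monic. The coefficient ring maps isomorphically onto $\mathbb C[\pi_1^2,\dots,\pi_{2k}^2]$, over which the $\pi_I$ form a basis of $\Pi$. This proves the claim.

From (4), (8), and (9), modulo $q\mathcal B$,
$$
q\phi\equiv m'g(v+w\tilde p)\,\gamma_*+\sum_{\alpha\in\mathcal J}m f_\alpha(v)\,\gamma_\alpha .
$$
Expand $g$ by Taylor's formula, recalling that $q=w^{d+1}$. This gives
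$$
q\phi\equiv mm'\Big[r_0\sum_{\alpha\in\mathcal J}(\partial^\alpha g-f_\alpha)(v)\frac{w^{|\alpha|}\tilde p^\alpha}{\alpha!}+r_1\sum_{\alpha\in\mathcal J}\ell_\alpha(v)f_\alpha(v)\Big]. \tag{10}
$$
For $b\in\mathbb Q[v]$, let $\psi_b=mm'r_1b(v)/q$. The right-hand side of (10) minus $q\psi_b$ has degree at most $d$ in the coordinate $w$. Hence it lies in $q\mathcal B$ only if it is zero. Comparing the coefficients of $r_0\tilde p^\alpha$ and of $r_1$, we obtain
$$
\phi-\psi_b\in\mathcal B\quad\Longleftrightarrow\quad f_\alpha=\partial^\alpha g\ \text{ for all }\alpha\in\mathcal J,\ \text{ and }\ Lg=b. \tag{11}
$$

(a) Take $b=0$ in (11). The map $\phi\mapsto g$ identifies the polynomial eigenspace with the kernel of $L$ on $\Pi[v]$, which is $\Pi\otimes\ker L$.

(b) If $\phi\in\mathcal B$ is nonzero, then $g\neq0$ by (a). In the coordinates (3), we have $F_{*,I}=\partial\phi/\partial\tilde y_{*,I}$. Setting $w=0$ and using (4) and (9) shows that the degree of $g$ in $v$ is at most $\deg\phi$. Any nonzero coefficient of $g$, viewed as a polynomial in the $\pi_i$, belongs to $\ker L$.

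(c) Put $\hat b=\mathcal K\psi_b-\lambda\psi_b$. We have $\Lambda\psi_b=\lambda\psi_b$ and $E_l\psi_b\in\mathcal B$ for all $l$, so (6) gives $\hat b\in\mathcal B[z]$. A polynomial observable $f$ solves $\mathcal Kf-\lambda f=\hat b$ if and only if $\psi_b-f$ has the form (8). By (11), such an $f$ exists if and only if $Lg=b$ has a solution in $\Pi[v]$. Setting the $\pi_i$ to zero shows that this is equivalent to solvability in $\mathbb C[v]$. ∎

## V. Undecidability and the Degree of the Dictionary

Theorems II.1 and IV.3 already show that problem (a) is undecidable. The next result lowers the degree of the system to two.

**Theorem V.1** *(Undecidability for Quadratic Systems in Fixed Dimension):* There is an integer $n$ with the following property. For every rational $\lambda\notin\{0,\pm1\}$, no algorithm decides whether $\lambda\in\operatorname{spec}(T)$, given an automorphism $T$ of $\mathbb R^n$ with rational coefficients such that $T$ and $T^{-1}$ have degree at most two.

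*Proof:* Take $Q$ from Theorem II.1, and let $L_a=Q(a,\theta)$ for $a\in\mathbb N_0$. The order of $L_a$ and the degrees of its coefficients are bounded independently of $a$, so we use the same $k$ and $d$ for all $a$. By (1) and Theorem IV.3(a), every rational $\mu\notin\{0,\pm1\}$ satisfies
$$
\mu\in\operatorname{spec}(T_{L_a,\mu})\quad\Longleftrightarrow\quad a\in\mathcal H. \tag{12}
$$

*Quadratic factors.* Call a map *elementary* if it adds to one coordinate a rational multiple of a monomial in the others. In (6), the scaling is linear, the exponential is triangular, and the Hénon map is the composition of a linear and an elementary map. Hence $T_{L_a,\mu}$ is a composition of invertible linear maps and elementary maps, whose number and degrees are bounded independently of $a$ and $\mu$.

Append two spare coordinates on which the system acts as the identity. This does not change the spectrum. We lower degrees with commutators, as in [18]. Let $Nx_l$ be a monomial in the original coordinates that does not involve the target coordinate $x_i$, and let $e\neq x_i$ be a spare coordinate. The successive updates
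$$
e\leftarrow e+N,\qquad x_i\leftarrow x_i+\tau ex_l,\qquad e\leftarrow e-N,\qquad x_i\leftarrow x_i-\tau ex_l
$$
restore $e$ and add $\tau Nx_l$ to $x_i$. By induction on the degree of the monomial, the enlarged map can be written as
$$
S=S_J\circ\dots\circ S_1,
$$
where every $S_j$ and its inverse have degree at most two. Padding with identities makes $J$ independent of $a$ and $\mu$. We now choose $\mu=\lambda^J$.

*A quadratic root.* On $J$ copies of the state space of $S$, define
$$
T(x^1,\dots,x^J)=\big(S_J(x^J),S_1(x^1),\dots,S_{J-1}(x^{J-1})\big).
$$
This map and its inverse have degree at most two, and its dimension $n$ depends on neither $a$ nor $\lambda$. The iterate $T^J$ acts on the first block as $S$, and on each other block as a polynomial conjugate of $S$.

If $\lambda\in\operatorname{spec}(T)$, then $\mu\in\operatorname{spec}(T^J)$. By Lemma A.2, $\mu$ is a product of elements of $\operatorname{spec}(S)$, and hence belongs to $\operatorname{spec}(S)$.

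Conversely, let $\phi$ be a polynomial eigenfunction of $S$ with eigenvalue $\mu$, regarded as a function of $x^1$. It is nonconstant because $\mu\neq1$. The polynomial
$$
\Phi=\sum_{j=0}^{J-1}\lambda^{-j}\,\phi\circ T^j
$$
satisfies $\Phi\circ T=\lambda\Phi$. It is nonzero because its terms are nonconstant and depend on different blocks.

By (12), $\lambda\in\operatorname{spec}(T)$ if and only if $a\in\mathcal H$. Since $T$ is computable from $a$, the result follows. ∎

**Corollary V.2** *(No Computable Dictionary Expansion):* Fix $n$ and $\lambda$ as in Theorem V.1, and consider the systems in that theorem.

(a) No algorithm that always terminates solves problem (b) of Section III for these systems.

(b) Among these systems, consider those with $\lambda\in\operatorname{spec}(T)$ whose coefficients have numerators and denominators of at most $B$ bits. Let $\delta^*(B)$ be the least $\delta$ such that SSD, run on $D_\delta$ with rich data, reports $\lambda$ for all of them. Then $\delta^*(B)$ is finite for each $B$, but no computable function bounds $\delta^*$ from above.

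*Proof:* Part (a) follows from Theorem V.1, since a solution to problem (b) solves problem (a). In part (b), there are finitely many systems for each $B$, so $\delta^*(B)$ is finite by Section II-A. If $F\ge\delta^*$ were computable, returning $D_{F(B)}$ would contradict part (a). ∎

The degree two in these results cannot be lowered, as the following standard argument shows.

**Proposition V.3** *(The Affine Case):* Given $T(x)=Ax+b$ with rational entries and a nonzero rational $\lambda$, it is decidable whether $\lambda\in\operatorname{spec}(T)$.

*Proof:* The operator $\mathcal K$ preserves each $\operatorname{span}(D_\delta)$ and is block triangular with respect to degree. Its diagonal blocks are the symmetric powers of $A^T$. Thus $\lambda\in\operatorname{spec}(T)$ if and only if $\lambda=\prod_i\mu_i^{\kappa_i}$ for some $\kappa_i\in\mathbb N_0$, where the $\mu_i$ are the nonzero eigenvalues of $A$. The lattice of multiplicative relations among finitely many nonzero algebraic numbers has a computable basis [19]. Whether it contains a relation of the required form is an integer linear feasibility problem, which is decidable. ∎

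## VI. Conserved Quantities for a Fixed System

In the previous section the system was the input. Here we fix it and attach an accumulator,
$$
x^+=T(x),\qquad y^+=y+b(x). \tag{13}
$$
The function $y-f(x)$ is conserved by (13) exactly when $f\circ T-f=b$.

**Theorem VI.1** *(Undecidability for a Single Map):* There is an automorphism $T$ with rational coefficients such that no algorithm decides, given $b\in\mathbb Q[x]$, whether $f\circ T-f=b$ has a polynomial solution $f$.

*Proof:* Take $Q$ from Theorem II.1, and add one unknown on which $Q$ does not depend. Then $a\in\mathcal H$ if and only if $Q(a,\kappa)=0$ for some $\kappa\neq0$. Index the unknowns as $\kappa=(\kappa_2,\dots,\kappa_k)$, write $\bar v=(v_2,\dots,v_k)$, and define the fixed operator
$$
L=(\theta_2+\dots+\theta_k)\,Q(\theta_1,\dots,\theta_k)^2-(\partial_{v_2}+\dots+\partial_{v_k}).
$$
We claim that $v_1^a$ is in the range of $L$ if and only if $a\in\mathcal H$.

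The operator $L$ preserves each space $v_1^a\,\mathbb C[\bar v]$. Hence $v_1^a$ is outside its range exactly when some linear functional on this space annihilates its image under $L$ and takes the value $1$ at $v_1^a$. Write $\xi_\kappa$ for the value of the functional at $v_1^a\bar v^\kappa$, and $\epsilon_i$ for the $i$th unit multi-index. The conditions are
$$
\xi_0=1,\qquad |\kappa|\,Q(a,\kappa)^2\,\xi_\kappa=\sum_{i:\,\kappa_i>0}\kappa_i\,\xi_{\kappa-\epsilon_i}\quad\text{for all }\kappa\neq0. \tag{14}
$$
If $a\notin\mathcal H$, then (14) defines a solution recursively. If $a\in\mathcal H$, choose a root $\kappa\neq0$ of $Q(a,\cdot)$ with least $|\kappa|$. By induction, (14) forces all values at smaller total degree to be positive. At $\kappa$, the right-hand side is then positive and the left-hand side is zero, so there is no solution. This proves the claim.

By Theorem IV.3(c) with $\lambda=1/2$, we can compute polynomials $\hat b_a$ such that
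$$
f_1\circ T_{L,1/2}-\tfrac12f_1=\hat b_a \tag{15}
$$
has a polynomial solution $f_1$ if and only if $a\in\mathcal H$. Obtain $T$ from $T_{L,1/2}$ by appending a coordinate $e$ with $e^+=2e$, and let $b_a=2e\,\hat b_a$. If $f_1$ solves (15), then $f=ef_1$ solves $f\circ T-f=b_a$. Conversely, the coefficient of $e$ in any polynomial solution of the latter equation solves (15). ∎

## VII. Examples

**Example VII.1** *(An Eigenvalue That Tests Integrality):* Let $L=v\partial_v-a$ with $a\in\mathbb Q$, and let $\lambda=1/2$. By (7), the systems $T_{L,1/2}$ evolve in $\mathbb R^{28}$. The number $1/2$ has a polynomial eigenfunction exactly when $a\in\mathbb N_0$, and any such eigenfunction has degree at least $a$. For $a=0$, the solution $g=1$ gives
$$
\phi=\frac{c_2\,y_{*,\emptyset}+c_1\,y_{0,\emptyset}}{q}=c_2\,\tilde y_{*,\emptyset}+c_1\,\tilde y_{0,\emptyset}.
$$

**Example VII.2** *(Pell's Equation):* Let $L=(\theta_1+1)^2-61(\theta_2+1)^2-1$ and $\lambda=1/2$. The system $T_{L,1/2}$ evolves in $\mathbb R^{139}$. The least positive solution of $X^2-61Y^2=1$ is $(1766319049,\ 226153980)$. By (1) and Theorem IV.3, the number $1/2$ has a polynomial eigenfunction. However, SSD with rich data does not report it on any dictionary $D_\delta$ with $\delta\le1.99\times10^9$.

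## VIII. Conclusions

We have shown that the completeness of SSD within a dictionary cannot be extended to a terminating test over all polynomial observables. For a prescribed rational eigenvalue other than $0$ and $\pm1$, the required degree has no computable bound, even for invertible quadratic systems in a fixed dimension. The obstruction persists with exact data and full knowledge of the model.

Our systems evolve on all of $\mathbb R^n$ and have other polynomial eigenfunctions, such as the coordinate $w$ in Section IV. The results therefore do not settle whether one can decide the existence of *some* nonconstant polynomial eigenfunction, or of a finite-dimensional invariant subspace containing the state. They also leave open the eigenvalues $\pm1$, the case of asymptotically stable systems, and the least dimension in which Theorem V.1 holds.

## Appendix

We collect two auxiliary algebraic results. The basis used in the first one goes back to Bousch's work on Hénon algebras [20].

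**Lemma A.1** *(Rigidity of the Driver):* Let $\sigma$ be given by (5) with $M\ge2$. Suppose that $G\in\mathbb C[z_0,z_1]$ and $\mu\neq0$ satisfy
$$
\sigma G-\mu G\in\operatorname{span}\{z_0,z_0^2,\dots,z_0^{M-1}\}.
$$
Then $G$ is constant and $\sigma G-\mu G=0$.

*Proof:* Put $z_j=\sigma^jz_0$ for $j\in\mathbb Z$, so that $z_{j+1}+z_{j-1}=z_j^M$. By induction on $j\ge0$, the top-degree parts of $z_{1+j}$ and $z_{-j}$ are $z_1^{M^j}$ and $z_0^{M^j}$, respectively.

Consider the finite products $\prod_jz_j^{n_j}$ with $0\le n_j<M$. By uniqueness of expansions in base $M$, their top-degree parts run through all monomials in $z_0,z_1$ exactly once. Hence these products form a basis of $\mathbb C[z_0,z_1]$.

The map $\sigma$ permutes this basis by shifting indices, and every nonconstant basis element has an infinite orbit. Suppose that $G$ involves an element of such an orbit. Then $\sigma G-\mu G$ involves at least two elements of that orbit: the first one occurring in $G$, and the successor of the last one. But $z_0,\dots,z_0^{M-1}$ are basis elements in distinct orbits, a contradiction. Thus $G$ is constant. Then $\sigma G-\mu G$ is a constant in the given span, so it is zero. ∎

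**Lemma A.2** *(Eigenvalues of Product Systems):* If $T_1$ and $T_2$ are automorphisms, then every element of $\operatorname{spec}(T_1\times T_2)$ is the product of an element of $\operatorname{spec}(T_1)$ and an element of $\operatorname{spec}(T_2)$.

*Proof:* Write an eigenfunction with eigenvalue $\mu$ as $\sum_if_i\otimes g_i$, where both families are linearly independent. The Koopman operators $\mathcal K_1$ and $\mathcal K_2$ are invertible. Hence $\mu\neq0$, and the families $\mathcal K_1f_i$ and $\mathcal K_2g_i$ are also linearly independent. The identity
$$
\sum_i\mathcal K_1f_i\otimes\mathcal K_2g_i=\mu\sum_if_i\otimes g_i
$$
then shows that $\operatorname{span}\{f_i\}$ is invariant under $\mathcal K_1$ and $\operatorname{span}\{g_i\}$ is invariant under $\mathcal K_2$. Thus $\mu$ is an eigenvalue of the Kronecker product of two finite-dimensional restrictions, and so is a product of their eigenvalues. ∎
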